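# Order selection tests for independence: no truncation in fixed dimension and a sharp threshold in growing dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Independence of continuously distributed random variables can be tested by selecting the order of a rank-based cosine series estimator of their copula density. Kiwitt and Neumeyer (2008) obtained the null limit of this test for two variables and three orderings of the basis, with $o(n^{2/3})$ or $o(n^{1/2})$ coefficients. We prove that in every fixed dimension, and for every hierarchical ordering, no bound on the number of coefficients is needed. For growing dimension we consider the Gaussian approximation uniformly over hierarchical orderings, at critical values bounded away from one. With $n^\beta$ coefficients it is valid in all dimensions if $\beta<\beta^*=10.72\ldots$, and it fails in sufficiently high dimension if $\beta>\beta^*$. For an ordering that attains this threshold we also find the limit distribution in the critical window and in larger dimensions of order $\log n$.

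AMS Classification: 62G10, 62G20, 60F05

Keywords and Phrases: copula density, growing dimension, order selection test, orthogonal series, phase transition, test for independence

## 1 Introduction

Order selection tests were introduced by Eubank and Hart (1992) for regression models. They reject a hypothesis when a data-driven series estimator retains at least one additional term. Aerts, Claeskens and Hart (2000) treated several covariates, and Hart (2008) gave a rank version for one covariate. Kiwitt and Neumeyer (2008) applied the principle to a cosine series estimator of the copula density in order to test
$$H_0:\ \text{the } d \text{ components of the observed vector are independent} \tag{1.1}$$
for $d=2$. Their main result, Theorem 3.3, gives the limit under $H_0$ when at most $\kappa_n$ coefficients are examined. It covers three orderings of the basis and requires $\kappa_n=o(n^{2/3})$ or $\kappa_n=o(n^{1/2})$, depending on the ordering. They remark that longer Taylor expansions would relax these rates. Their simulations use $\kappa_n=n$, which the theorem does not cover.

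Slowly growing bounds on the order also appear in the data-driven rank tests of Kallenberg and Ledwina (1999) and in the recent smooth tests for copulas of Huang and Song (2026). Berrett, Kontoyiannis and Samworth (2021) calibrate series statistics by permutation and study their minimax power. In growing dimension, Leung and Drton (2018) and Bücher and Pakzad (2024) prove central limit theorems for sums of rank statistics of a fixed interaction order. Those theorems describe the fluctuations of a fixed number of sums, whereas order selection requires control of a supremum over arbitrarily many nested sums.

We give three results, all for continuous marginals and hierarchical (downward closed) sets of cosine coefficients. Firstly, the truncation can be dropped altogether in any fixed dimension. For interactions up to a fixed order $r\ge3$, it can be dropped uniformly over the orderings if and only if $\log d=o(n)$. Secondly, when all interactions are allowed and the dimension is unrestricted, the sharp exponent for $\kappa_n$ is $\beta^*=(\log 2)/h$, where
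$$h=1-\frac{\sqrt3}{2}+\log\frac{2+\sqrt3}{4}=0.06463\ldots \tag{1.2}$$
Both statements on growing dimension refer to critical values bounded away from one. Thirdly, for an ordering that attains the threshold, we show that the limit distribution function acquires an explicit additional factor.

The proofs work directly with the permutation distribution of the ranks. The threshold comes from an $L^p$ inequality for downward closed sets, whose proof adapts the induction used by Chkifa, Cohen, Migliorati, Nobile and Tempone (2015) for the supremum norm. The extremal example is an average of random products. The breakdown of the law of large numbers for such averages is known from Cranston and Molchanov (2005) and Kabluchko (2009), and Kabluchko (2011) gives functional limits on bounded time windows. Here we need the maximum over the whole transition.

Section 2 introduces the estimator and the test statistic. Section 3 contains the limit theorems, and section 4 discusses their consequences, including a correction to the formula for critical values in Kiwitt and Neumeyer (2008). The proofs are collected in the appendix.

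## 2 The orthogonal series estimator and the test statistic

Let $X_i=(X_{i1},\ldots,X_{id})$, $i=1,\ldots,n$, be iid with continuous marginal distribution functions $F_1,\ldots,F_d$. Put $U_{ij}=F_j(X_{ij})$ and $\hat U_{ij}=R_{ij}/n$, where $R_{ij}$ is the rank of $X_{ij}$ among $X_{1j},\ldots,X_{nj}$. Under $H_0$ the $d$ columns of ranks are independent uniform permutations.

With $\varphi_0=1$ and $\varphi_\ell(u)=\sqrt2\cos(\pi\ell u)$ for $\ell\ge1$, define
$$\Phi_\nu(u)=\prod_{j=1}^d\varphi_{\nu_j}(u_j),\qquad \hat a_\nu=\frac1n\sum_{i=1}^n\Phi_\nu(\hat U_i),\qquad \nu\in\mathbb N_0^d .$$
The *order* $|\nu|_0$ is the number of nonzero entries of $\nu$. Since a copula has uniform marginals, only the coefficients with indices in $\mathcal I=\{\nu:|\nu|_0\ge2\}$ are unknown. A finite set $A\subset\mathcal I$ gives the copula density estimator $1+\sum_{\nu\in A}\hat a_\nu\Phi_\nu$.

A finite nonempty set $A\subset\mathcal I$ is *hierarchical* if $\nu\in A$, $\mu\in\mathcal I$ and $\mu\le\nu$ componentwise imply $\mu\in A$. Its order is the largest order of its elements. A *path* is a finite or infinite, strictly increasing, nonrandom sequence $\mathcal A=(A_m)_{m\ge1}$ of hierarchical sets. For $d=2$, examples are the sets $\{(\ell,k)\in\mathbb N^2:g(\ell,k)\le m\}$ with $g(\ell,k)=\ell k$, $\ell+k-1$ or $\max(\ell,k)$, which are those of Kiwitt and Neumeyer (2008).

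Write $k(m)=|A_m|$ and $S(A)=\sum_{\nu\in A}n\hat a_\nu^2$. The test statistic and its Gaussian counterpart are
$$T_n(\mathcal A)=\sup_m\frac{S(A_m)}{k(m)},\qquad T(\mathcal A)=\sup_m\frac1{k(m)}\sum_{\nu\in A_m}Z_\nu^2,$$
where the $Z_\nu$ are iid standard normal. With $A_0=\emptyset$, the criterion $S(A_m)-\lambda k(m)$ is maximal at $m=0$ exactly when $T_n(\mathcal A)\le\lambda$. This is the event $\{\hat m_n(\lambda)=0\}$ of Kiwitt and Neumeyer (2008), and $H_0$ is rejected on its complement.

## 3 The asymptotic distribution of the test for independence

Throughout this section $H_0$ is assumed. We begin with the joint version of Lemma 3.2 of Kiwitt and Neumeyer (2008).

**Lemma 3.1** *For fixed $d$ and fixed finite $A\subset\mathcal I$, the vector $(\sqrt n\hat a_\nu)_{\nu\in A}$ converges in distribution to $(Z_\nu)_{\nu\in A}$.*

Now let $2\le r_n\le d_n$ and $\kappa_n\in\mathbb N\cup\{\infty\}$. Denote by $\mathcal P_n$ the class of all paths in dimension $d_n$ whose sets have order at most $r_n$ and at most $\kappa_n$ elements. Put
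$$\Delta_n(\lambda)=\sup_{\mathcal A\in\mathcal P_n}\big|P(T_n(\mathcal A)\le\lambda)-P(T(\mathcal A)\le\lambda)\big|.$$
We ask when
$$\lim_{n\to\infty}\ \sup_{\lambda\ge\lambda_0}\Delta_n(\lambda)=0\qquad\text{for every }\lambda_0>1. \tag{3.1}$$

**Theorem 3.2** *(i) If $r_n2^{r_n}\log(nd_n)=o(n)$, then (3.1) holds for $\kappa_n=\infty$, and hence for every sequence $\kappa_n$.*

*(ii) If $r_n=r\ge3$ is fixed and $\kappa_n=\infty$, then (3.1) holds if and only if $\log d_n=o(n)$.*

In particular, the growth conditions can be deleted from Theorem 3.3 of Kiwitt and Neumeyer (2008).

**Corollary 3.3** *Fix $d\ge2$ and an infinite path $\mathcal A$. Let $\kappa_n\to\infty$ at any rate, where $\kappa_n=\infty$ is allowed, and let $\mathcal A_n$ consist of the $A_m$ with $k(m)\le\kappa_n$. Then*
$$\sup_{\lambda\in\mathbb R}\big|P(T_n(\mathcal A_n)\le\lambda)-P(T(\mathcal A)\le\lambda)\big|\to0 .$$

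For interactions of higher order the decisive quantity is
$$D_n=\min(d_n,\ 2r_n,\ \log_2\kappa_n).$$

**Theorem 3.4** *Let $h$ be given by (1.2).*

*(i) If for all large $n$ we have $\kappa_n<\infty$ and*
$$hD_n\le\log n-9\sqrt{\log n\,\log\log(n\kappa_n)},$$
*then (3.1) holds.*

*(ii) If $hD_n\ge\log n+\sqrt{\log n\,\log\log n}$ for all large $n$, then $\liminf_n\Delta_n(\lambda)>0$ for every $\lambda>1$.*

The threshold is attained when the variables enter one at a time, each with its lowest frequency and with all interactions. To describe this case let
$$C_j=\{\nu\in\mathcal I:\ \nu_1,\ldots,\nu_j\le1,\ \nu_t=0\text{ for }t>j\},\qquad |C_j|=2^j-j-1,\quad j\ge2.$$
Let $T_\infty=\sup_{j\ge2}|C_j|^{-1}\sum_{i\le|C_j|}Z_i^2$, with iid standard normal $Z_i$. Further put
$$w(u)=\tfrac12\big(1+\varphi_1^2(u)\big)=1+\tfrac12\cos(2\pi u).$$
The Fourier series of $\log w$ has constant term $\log((2+\sqrt3)/4)$ and first cosine coefficient $2(2-\sqrt3)$. Hence $h=\int_0^1w\log w$. With $\mathcal N$ the standard normal distribution function, define
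$$\sigma^2=\int_0^1w\log^2w-h^2,\qquad G_n(j)=\mathcal N\Big(\frac{hj-\log n}{\sigma\sqrt{(\log n)/h}}\Big).$$
Finally let $W_j=w(\xi_1)\cdots w(\xi_j)$ for iid uniform $\xi_t$, and let
$$c=\lim_{x\to\infty}xP\big(\sup_jW_j>x\big).$$
This is a Cramér–Lundberg constant. It exists and lies in $[2/3,1]$, see section A.6.

**Theorem 3.5** *Suppose that $d_n\to\infty$, $d_n=O(\log n)$ and $G_n(d_n)\to\theta\in[0,1]$. Then for every $\lambda>1$*
$$P\big(T_n(C_2,\ldots,C_{d_n})\le\lambda\big)\ \to\ P(T_\infty\le\lambda)\Big(\frac{\lambda-1}{\lambda-1+\theta}\Big)^{c}.$$

**Remark 3.6** *For $r_n=d_n$ and $\kappa_n=\infty$, our results give (3.1) if $d_n\le(1-\varepsilon)\log_2n$, and its failure if $d_n\ge(1+\varepsilon)h^{-1}\log n$. They do not decide the range in between for the completely untruncated test.*

## 4 Consequences and applications

**Sharp growth conditions.** Let $\kappa_n=\lfloor n^\beta\rfloor$ and $\beta^*=(\log2)/h=10.72\ldots$ By Theorem 3.4, (3.1) holds for arbitrary $d_n$ and $r_n$ if $\beta<\beta^*$. It fails for $r_n=d_n\ge16\log n$ if $\beta>\beta^*$.

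Alternatively, let $r_n=d_n$ and $\kappa_n=n^{d_n}$, which allows all frequencies below $n$ in every coordinate. Then (3.1) holds if $\limsup d_n/\log n<1/h=15.47\ldots$, and it fails if $\liminf d_n/\log n>1/h$.

**Critical values.** For an infinite path with $k(m)=m$, the identity of Spitzer (1956), as used by Eubank and Hart (1992), gives
$$P(T(\mathcal A)\le\lambda)=\exp\Big(-\sum_{k=1}^\infty\frac{p_k}{k}\Big)>0,\qquad p_k=P(\chi_k^2>\lambda k),\quad\lambda>1. \tag{4.1}$$
Every path can be refined to one with $k(m)=m$, by inserting the new indices of each step in order of increasing sum of entries. Consequently the right-hand side of (4.1) is a lower bound for $P(T(\mathcal A)\le\lambda)$ for every path. Moreover, under (3.1), all refined paths in $\mathcal P_n$ whose length tends to infinity have the same limit (4.1), whatever the dimension. Refining is useful when $k(1)\to\infty$, because the critical values of the unrefined path then tend to one and are not covered by (3.1).

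Theorem 3.4 of Kiwitt and Neumeyer (2008) states the formula $\exp(-\sum_mp_{k(m)}/m)$ for their three paths. However, Spitzer's identity needs identically distributed increments, and this formula is not exact. Indeed, these paths have $k(1)=1$ and $k(2)\ge3$, so Chernoff's bound gives
$$\sum_{m\ge2}p_{k(m)}\le\sum_{k\ge3}(\lambda e^{1-\lambda})^{k/2}=o(p_1^2)\qquad(\lambda\to\infty).$$
The formula therefore equals $1-p_1+(\frac12+o(1))p_1^2$, whereas $P(T(\mathcal A)\le\lambda)\le1-p_1$. For such paths one can simulate $T(\mathcal A)$, or refine the path and use (4.1).

## A Proofs

The letter $C$ denotes absolute constants, $C_\varepsilon$ denotes constants depending only on $\varepsilon$, and $n$ is assumed to exceed a suitable absolute constant. We often omit the index $n$ from $d_n,r_n,\kappa_n$ and $D_n$.

### A.1 Auxiliary results

Split $n\hat a_\nu^2=V_\nu+Y_\nu$ into its diagonal and off-diagonal parts,
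$$V_\nu=\frac1n\sum_i\Phi_\nu^2(\hat U_i),\qquad Y_\nu=\frac1n\sum_{i\ne i'}\Phi_\nu(\hat U_i)\Phi_\nu(\hat U_{i'}),$$
and write $V(A)$ and $Y(A)$ for the sums over $\nu\in A$. Let $\rho(\nu)$ be the number of entries of $\nu$ that are positive multiples of $n$, and let $A^\circ=\{\nu\in A:\rho(\nu)=0\}$.

For a hierarchical set $A$, let $\Lambda(A)=\{\mu\in\mathbb N_0^d:\mu\le\nu\text{ for some }\nu\in A\}$. Every element of order one in $\Lambda(A)$ arises from an element of order two in $A$ by setting one entry to zero. Hence
$$|\Lambda(A)|\le3|A|+1\le4|A|. \tag{A.1}$$

Call a function $f$ on $\{1,\ldots,n\}$ *centred* if $|\sum_af(a)|\le2$, and put $f_\ell(a)=\varphi_\ell(a/n)$. For an integer $t$, the sum $\sum_{a=1}^n\cos(\pi ta/n)$ equals $n$ if $2n$ divides $t$, and equals $0$ or $-1$ otherwise. This has the following consequences.

* If $n\nmid\ell$, then $f_\ell$ is centred and $\sum_af_\ell^2(a)=n$.
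* If $\ell$ is a positive multiple of $n$, then $f_\ell^2=2$. Together with the first item, this gives $EV_\nu=2^{\rho(\nu)}$.
* Let each of $\ell,\ell'$ be zero or not divisible by $n$. If $\ell\equiv\pm\ell'\pmod{2n}$, then $f_\ell=f_{\ell'}$. Otherwise $f_\ell f_{\ell'}$ is centred.

Let $R_1,\ldots,R_q$, $q\le4$, be drawn from $\{1,\ldots,n\}$ without replacement. If $g_1,\ldots,g_q$ are bounded by $2$ in absolute value and $v$ of them are centred, then
$$\big|E[g_1(R_1)\cdots g_q(R_q)]\big|\le Cn^{-\lceil v/2\rceil}. \tag{A.2}$$
To see this, expand the sum over distinct arguments by inclusion–exclusion over the partitions of $\{1,\ldots,q\}$. A block consisting of a single centred function contributes a factor of at most $2$. There are at most $q-v+\lfloor v/2\rfloor$ other blocks, each contributing at most $16n$. Division by $(n)_q=n(n-1)\cdots(n-q+1)$ gives (A.2).

Since $EY_\nu=(n-1)\prod_jE[f_{\nu_j}(R_1)f_{\nu_j}(R_2)]$, it follows for $\nu\in\mathcal I$ that
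$$|EY_\nu|\le C/n\ \text{ if }\rho(\nu)=0,\qquad |EY_\nu|\le C\ \text{ if }\rho(\nu)=1. \tag{A.3}$$

We also have an exact cancellation. If all entries of $\nu$ except $\nu_j$ are held fixed, then
$$\sum_{\nu_j=L+1}^{L+2n}Y_\nu=0\qquad(L\ge0). \tag{A.4}$$
Indeed, $f_\ell(a)f_\ell(b)=\cos(\pi\ell(a-b)/n)+\cos(\pi\ell(a+b)/n)$ for $\ell\ge1$. For distinct $a,b\in\{1,\ldots,n\}$, neither $a-b$ nor $a+b$ is divisible by $2n$, so both terms sum to zero over a period.

**Lemma A.1** *Let $A$ be hierarchical of order at most $r\le n$. Then*

*(a) $\sum_{\nu\in A}\binom{\rho(\nu)}q\le\binom rqn^{-q}|A|$ for all $q\ge0$;*

*(b) $ES(A\setminus A^\circ)\le Cr^2|A|/n$;*

*(c) $E[Y(A^\circ)^2]\le2|A|+Cr|A|^2/n$;*

*(d) if $r2^r\le n$ and $|A|>n^3(dn^4)^r$, then $|Y(A)|\le3|A|/n$ for every configuration of ranks.*

*Proof.* (a) Fix a set $J$ of $q$ coordinates, and consider the $\nu\in A$ whose entries in $J$ are positive multiples of $n$. Subtracting numbers from $\{0,\ldots,n-1\}$ from these entries produces $n^q$ elements of $A$ with the same support as $\nu$. Different $\nu$ produce disjoint sets. So the number of such $\nu$ is at most $n^{-q}|\{\mu\in A:J\subset\operatorname{supp}\mu\}|$. Now sum over $J$.

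(b) If $\rho(\nu)=1$, then $nE\hat a_\nu^2\le C$ by (A.3). In general $nE\hat a_\nu^2\le nEV_\nu=n2^{\rho(\nu)}$ by the Cauchy–Schwarz inequality. By (a),
$$ES(A\setminus A^\circ)\le|A|\Big(\frac{Cr}n+n\sum_{q\ge2}\frac{(2r/n)^q}{q!}\Big)\le\frac{Cr^2|A|}n.$$

(c) For $\nu,\mu\in A^\circ$, write $\nu\sim\mu$ if $\nu_j\equiv\pm\mu_j\pmod{2n}$ for every $j$. By independence of the columns,
$$E[Y_\nu Y_\mu]=\frac1{n^2}\Big(2(n)_2\prod_j\alpha_{2j}+4(n)_3\prod_j\alpha_{3j}+(n)_4\prod_j\alpha_{4j}\Big),$$
where, with $f=f_{\nu_j}$ and $g=f_{\mu_j}$,
$$\begin{aligned}
\alpha_{2j}&=E[(fg)(R_1)(fg)(R_2)],\\
\alpha_{3j}&=E[(fg)(R_1)f(R_2)g(R_3)],\\
\alpha_{4j}&=E[f(R_1)f(R_2)g(R_3)g(R_4)].
\end{aligned}$$
All three equal one if $\nu_j=\mu_j=0$.

For any other $j$, at least two of $fg,f,g$ are centred, so $|\alpha_{3j}|\le C/n$ by (A.2). There are at least two such $j$, and thus $|\prod_j\alpha_{3j}|\le(C/n)^2$. In $\alpha_{4j}$, each nonzero frequency supplies two centred functions. Hence $|\prod_j\alpha_{4j}|\le(C/n)^{|\nu|_0+|\mu|_0}\le(C/n)^4$.

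If $\nu_j\equiv\pm\mu_j$, then $\alpha_{2j}=(n^2-\sum_af^4(a))/(n)_2\in[0,1]$. Otherwise $|\alpha_{2j}|\le C/n$. Altogether,
$$|E[Y_\nu Y_\mu]|\le2I\{\nu\sim\mu\}+C/n.$$

It remains to count the pairs $\nu\sim\mu$ with $\nu\ne\mu$. The two indices have the same support, and in some coordinate $j$ of it the larger entry exceeds $n$. Given $\nu$ and $j$, we count the $\mu\in A$ with $\mu_j>n$ and $\mu_j\equiv\pm\nu_j$. On a line parallel to the $j$th axis, the elements of $A$ with positive $j$th entry form a segment $\{1,\ldots,L\}$. Each interval $(tn,(t+1)n)$ contains exactly one solution of the congruence, so the line contributes at most $L/n$ indices. The count is thus at most $|A|/n$. By symmetry there are at most $2r|A|^2/n$ pairs, which proves (c).

(d) Put $N=n^4$. At most $(dN)^r$ elements of $A$ have all entries below $N$. Group the other elements by the first coordinate $j$ with $\nu_j\ge N$ and by the values of all entries other than $\nu_j$. Each group is a segment $N\le\nu_j\le L$. By (A.4), all but at most $2n$ of its terms cancel.

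For each group, the $N$ points with $1\le\nu_j\le N$ on the same line belong to $A$. A point of $A$ occurs in this way for at most $r$ groups, so there are at most $r|A|/N$ groups. Since $|Y_\nu|\le n2^r$,
$$|Y(A)|\le n2^r\big((dN)^r+2nr|A|/N\big)\le n^2(dN)^r+2|A|/n\le3|A|/n.\qquad\square$$

The next two lemmas control the diagonal part. The first is the $L^p$ inequality mentioned in the introduction.

**Lemma A.2** *Let $p\ge1$ and $b\ge1$. Let $\psi_0=1,\psi_1,\ldots$ be nonnegative functions on a probability space with $\|\psi_0+\cdots+\psi_L\|_p\le b(L+1)$ for all $L$. Let $\Lambda\subset\mathbb N_0^d$ be finite, nonempty and downward closed, with all elements of order at most $r$. Then $K_\Lambda(u)=\sum_{\nu\in\Lambda}\prod_j\psi_{\nu_j}(u_j)$ satisfies, on the product space,*
$$\|K_\Lambda\|_p\le|\Lambda|\,b^{\min(d,\,2r,\,\log_2|\Lambda|)}.$$

*Proof.* We prove each of the three bounds by induction on $d$, the case $d=0$ being trivial. The slices $\Lambda_\ell=\{\nu':(\ell,\nu')\in\Lambda\}$ are downward closed, and their sizes $a_\ell$ are nonincreasing.

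Suppose that $\|K_{\Lambda_\ell}\|_p\le y_\ell$ for a nonincreasing, eventually vanishing sequence $y_\ell$, and that $\|\psi_0+\cdots+\psi_L\|_p\le t_L$. Put $t_{-1}=0$. Minkowski's inequality and summation by parts give
$$\|K_\Lambda\|_p\le\Big\|\sum_\ell y_\ell\psi_\ell\Big\|_p\le\sum_L(y_L-y_{L+1})t_L=\sum_\ell y_\ell(t_\ell-t_{\ell-1}). \tag{A.5}$$

For the first bound take $y_\ell=a_\ell b^{d-1}$ and $t_L=b(L+1)$.

For the second, note that the slices with $\ell\ge1$ are empty or have order at most $r-1$. Take $y_0=a_0b^{2r}$, $y_\ell=a_\ell b^{2r-2}$ for $\ell\ge1$, and $t_L=1+b^2L$. This choice is admissible because $t_0=1$ and $t_L-b(L+1)=(b-1)(bL-1)\ge0$ for $L\ge1$. The right-hand side of (A.5) equals $b^{2r}|\Lambda|$.

For the third, put $\gamma=1+\log_2b$, $y_\ell=a_\ell^\gamma$ and $t_L=(L+1)^\gamma$. Again $t_0=1$ and $t_L\ge b(L+1)$ for $L\ge1$. The partial sums $s_\ell=a_0+\cdots+a_\ell$, with $s_{-1}=0$, satisfy $s_{\ell-1}\ge\ell a_\ell$. By convexity,
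$$y_\ell(t_\ell-t_{\ell-1})=(\ell a_\ell+a_\ell)^\gamma-(\ell a_\ell)^\gamma\le s_\ell^\gamma-s_{\ell-1}^\gamma.$$
So the right-hand side of (A.5) is at most $|\Lambda|^\gamma=|\Lambda|b^{\log_2|\Lambda|}$. $\square$

**Lemma A.3** *Let $A$ be hierarchical of order at most $r$, and let $\min(d,2r,\log_2|A|)\le D\le16\log n$. Then for $\varepsilon,s\in(0,1]$*
$$P\big(V(A^\circ)>(1+\varepsilon)|A|\big)\le C\varepsilon^{-2}\exp\big(-s(\log n-hD)+s^2D\big).$$

*Proof.* Equip $\{1/n,\ldots,1\}$ with the uniform distribution, where $n\ge50$. Put $\psi_\ell=\varphi_\ell^2$ if $n\nmid\ell$, and $\psi_\ell=1$ otherwise. The function
$$w_L(u)=\frac1{L+1}\sum_{\ell=0}^L\psi_\ell(u)=1+\frac1{L+1}\sum_{\ell\le L,\ n\nmid\ell}\cos(2\pi\ell u)$$
has mean one and takes values in $[0,2]$. We first show that
$$E[w_L\log w_L]\le h+C/n\qquad\text{for all }L. \tag{A.6}$$
This is trivial for $L=0$. For $L=1$ the left-hand side is a Riemann sum for $h$.

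For $L\ge2$ we use the variance. Orthogonality on the grid gives $\operatorname{Var}w_L=L/(2(L+1)^2)$ if $L<n/2$. If $L\ge n/2$, it gives $\operatorname{Var}w_L\le L(L/n+1)/(L+1)^2\le3/n$. The function
$$q(x)=\frac{x\log x-x+1}{(x-1)^2}=\int_0^1\frac{1-t}{1+t(x-1)}\,dt$$
is decreasing, so $E[w_L\log w_L]\le q(\min w_L)\operatorname{Var}w_L$. From $\cos x+\cos2x\ge-9/8$ we get $w_2\ge5/8$, and hence $w_L\ge3w_2/(L+1)\ge15/(8(L+1))$. This yields the following bounds.

| $L$ | $\min w_L$ at least | $q(\min w_L)$ at most | $\operatorname{Var}w_L$ at most |
|---|---|---|---|
| $2$ | $5/8$ | $0.578$ | $1/9$ |
| $3,4,5$ | $5/16$ | $0.686$ | $3/32$ |
| $\ge6$ | $0$ | $1$ | $3/49$ |

In each row the product of the last two entries is below $0.0644<h$. This proves (A.6).

By Taylor's formula in $s$, we have $x^{1+s}\le x+sx\log x+s^2$ on $[0,2]$, because $x\max(1,x)\log^2x\le2$ there. Thus Lemma A.2 applies with $p=1+s$ and $b^{p}=\exp(sh+s^2+C/n)$.

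Let $f=|A|^{-1}\sum_{\nu\in A^\circ}\Phi_\nu^2$, regarded as a function on the product grid, and let $\Lambda=\Lambda(A)$. Then $Ef\le1$, and $f\le4K_\Lambda/|\Lambda|$ by (A.1). Hence
$$Ef^{1+s}\le16\,b^{p(D+2)}\le C\exp\big(D(sh+s^2)\big). \tag{A.7}$$

For every function $g$ on the product grid,
$$\operatorname{Var}\Big(\frac1n\sum_ig(\hat U_i)\Big)\le\frac{\operatorname{Var}g}{n-1}.$$
This is the bound of Owen (1997) for Latin hypercube samples. To verify it, note that the transition matrix from $\hat U_1$ to $\hat U_2$ is a tensor power of a symmetric matrix with eigenvalues $1$ (simple) and $-1/(n-1)$. Therefore $\operatorname{Cov}(g(\hat U_1),g(\hat U_2))\le(n-1)^{-2}\operatorname{Var}g$, which gives the bound.

Taking $g=fI\{f\le n\}$, we obtain
$$P\Big(\frac1n\sum_if(\hat U_i)>1+\varepsilon\Big)\le nP(f>n)+\frac{E[f^2I\{f\le n\}]}{\varepsilon^2(n-1)}\le\frac{3Ef^{1+s}}{\varepsilon^2n^s}.$$
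Now insert (A.7). $\square$

### A.2 Proof of Lemma 3.1

Let $\tilde a_\nu=n^{-1}\sum_i\Phi_\nu(U_i)$. By the central limit theorem it suffices to show $nE(\hat a_\nu-\tilde a_\nu)^2\to0$. We have $nE\tilde a_\nu^2=1$, and $nE\hat a_\nu^2\to1$ by (A.3).

For $j$ in the support of $\nu$, bounded convergence gives $\beta_j=E[\varphi_{\nu_j}(\hat U_{1j})\varphi_{\nu_j}(U_{1j})]\to1$. The sum $\sum_i\varphi_{\nu_j}(\hat U_{ij})$ is nonrandom, so $E[\varphi_{\nu_j}(\hat U_{2j})\varphi_{\nu_j}(U_{1j})]=-\beta_j/(n-1)$. Since $|\nu|_0\ge2$,
$$nE[\hat a_\nu\tilde a_\nu]=\Big(1+(n-1)\big(\tfrac{-1}{n-1}\big)^{|\nu|_0}\Big)\prod_{j\in\operatorname{supp}\nu}\beta_j\to1.\qquad\square$$

### A.3 Proof of Theorem 3.2

**I. Reduction to large sets.** We claim that (3.1) follows if, for every $\varepsilon\in(0,1)$,
$$\lim_{K\to\infty}\limsup_{n\to\infty}\sup_{\mathcal A\in\mathcal P_n}P\big(S(A_m)>(1+7\varepsilon)k(m)\text{ for some }m\text{ with }k(m)>K\big)=0. \tag{A.8}$$
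The Gaussian analogue of (A.8) holds by the strong law of large numbers. So under (A.8) it is enough to compare the maxima over $k(m)\le K$ for fixed $K$, with an empty maximum defined as zero.

By (A.1), a hierarchical set with at most $K$ elements involves at most $4K$ coordinates and only frequencies below $4K$. Up to relabelling the coordinates, there are therefore only finitely many paths of such sets. For each of them, Lemma 3.1 and Pólya's theorem give uniform convergence of the distribution function. This proves the claim.

**II. Blocking.** As in Eubank and Hart (1992), we pass to a subsequence of the sets. Let $\bar\kappa<\infty$, and suppose that all sets of the path have order at most $r\le n$. Divide the $A_m$ with $K<k(m)\le\bar\kappa$ into the groups
$$K(1+\varepsilon)^t<k(m)\le K(1+\varepsilon)^{t+1},\qquad t\ge0.$$
Let $B_t$ be the largest set in the $t$th group, if the group is nonempty. There are at most $C_\varepsilon\log(n\bar\kappa)$ such sets, and $\sum_t|B_t|^{-1}\le C_\varepsilon/K$.

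If $S(B_t)\le(1+3\varepsilon)|B_t|$, then $S(A_m)\le(1+7\varepsilon)k(m)$ throughout the group. Write $S(B_t)=V(B_t^\circ)+Y(B_t^\circ)+S(B_t\setminus B_t^\circ)$, and apply Markov's inequality with Lemma A.1(b),(c) to the last two terms. This gives
$$\begin{aligned}
&P\big(S(A_m)>(1+7\varepsilon)k(m)\text{ for some }m\text{ with }K<k(m)\le\bar\kappa\big)\\
&\qquad\le C_\varepsilon\Big(\frac1K+\frac{r^2\log(n\bar\kappa)}n\Big)+P\big(V(B_t^\circ)>(1+\varepsilon)|B_t|\text{ for some }t\big).
\end{aligned} \tag{A.9}$$

**III. Proof of (i).** We use three facts from Joag-Dev and Proschan (1983): permutation distributions are negatively associated, and this property is preserved both by independent unions and by increasing functions of disjoint subsets. For fixed $\nu$, it follows that $\Phi_\nu^2(\hat U_1),\ldots,\Phi_\nu^2(\hat U_n)$ are negatively associated. Hence the moment generating function of their sum is at most that of a sum of independent copies.

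For $|\nu|_0\le r$ these variables lie in $[0,2^r]$ and have mean $2^{\rho(\nu)}\ge1$. Chernoff's bound gives
$$P\big(V_\nu>(1+\varepsilon)2^{\rho(\nu)}\big)\le\exp\big(-\varepsilon^2n/(3\cdot2^r)\big).$$
The variable $V_\nu$ depends on the positive entries of $\nu$ only modulo $n$. So there are at most $(1+nd)^r$ different $V_\nu$ of order at most $r$. By the assumption of (i), the event
$$\Omega_n=\{V_\nu\le(1+\varepsilon)2^{\rho(\nu)}\text{ for all }\nu\text{ with }|\nu|_0\le r\}$$
has probability tending to one.

Apply (A.9) with $\bar\kappa=n^3(dn^4)^r$. Its last term is at most $P(\Omega_n^c)$, and
$$r^2\log(n\bar\kappa)\le Cr^3\log(nd)\le Cr2^r\log(nd)=o(n).$$
For the sets with $|A|>\bar\kappa$, Lemma A.1(a),(d) show that on $\Omega_n$
$$\frac{S(A)}{|A|}\le(1+\varepsilon)\Big(1+\frac1n\Big)^r+\frac3n\le1+7\varepsilon$$
for large $n$, simultaneously for all such sets. This proves (A.8).

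**IV. Proof of (ii).** Sufficiency follows from (i). For necessity, suppose that $\log d_n\ge2\varepsilon n$ along a subsequence, for some $\varepsilon\in(0,1)$.

Consider first a bivariate sample with copula density $1+\varepsilon\cos(2\pi u)\cos(2\pi v)$. For this sample $V_{(1,1)}\to1+\varepsilon/4$ in probability, and the likelihood ratio with respect to independence is at most $e^{\varepsilon n}$. Hence under $H_0$, for large $n$,
$$P(V_{(1,1)}>1+\varepsilon/5)\ge\tfrac12e^{-\varepsilon n}. \tag{A.10}$$

Take $\lfloor d/3\rfloor$ disjoint triples of coordinates. Obtain $A_m$ from $A_{m-1}$ by adding the $3L_m+1$ elements of $\mathcal I$ in the box $\{0,\ldots,L_m\}\times\{0,1\}^2$ on the $m$th triple. Here $L_m$ is a multiple of $2n$, chosen so large that $k(m)\le3L_m(1+1/n)$. This path has order three.

Let $V^{(m)}$ be the variable $V_{(1,1)}$ computed from the last two coordinates of the $m$th triple. By (A.4) and $\sum_{\ell=1}^{L_m}f_\ell^2\ge L_m$,
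$$S(A_m)\ge L_m(2+V^{(m)}).$$
The $V^{(m)}$ are independent. By (A.10), one of them exceeds $1+\varepsilon/5$ with probability tending to one along the subsequence. So $P(T_n(\mathcal A)\le1+\varepsilon/16)\to0$, while $P(T(\mathcal A)\le1+\varepsilon/16)$ is bounded below by the positive number in (4.1). $\square$

### A.4 Proof of Corollary 3.3

The averages that define $T(\mathcal A)$ tend to one almost surely and have continuous distributions. Hence $T(\mathcal A)$ has no atom in $(1,\infty)$. The tail event
$$\Big\{\limsup_mk(m)^{-1/2}\sum_{\nu\in A_m}(Z_\nu^2-1)\ge1\Big\}$$
has positive probability by the central limit theorem, and so it has probability one. Thus $T(\mathcal A)>1$ almost surely, and its distribution function is continuous.

Since $T(\mathcal A_n)\to T(\mathcal A)$, Theorem 3.2(i) gives the asserted convergence at every $\lambda>1$. Monotonicity extends it to $\lambda\le1$, and Pólya's theorem makes it uniform. $\square$

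### A.5 Proof of Theorem 3.4

(i) We verify (A.8). The assumption implies $D\le h^{-1}\log n\le16\log n$ and $\log(n\kappa)\le n^{1/81}$. If $A$ has order $r'$, then $|\Lambda(A)|\ge2^{r'}$. By (A.1), all sets occurring in $\mathcal P_n$ therefore have order at most $D+2$.

Apply (A.9) with $\bar\kappa=\kappa$ and with $D+2$ in place of $r$. The term $(D+2)^2\log(n\kappa)/n$ tends to zero. For the last term, put $x=9\sqrt{\log n\,\log\log(n\kappa)}\le\log n$ and use Lemma A.3 with $s=x/(32\log n)$. Summation over the sets $B_t$ gives the bound
$$C_\varepsilon\log(n\kappa)\exp\Big(-\frac{x^2}{64\log n}\Big)=C_\varepsilon\big(\log(n\kappa)\big)^{-17/64}\to0.$$

(ii) We use Theorem 3.5, which is proved independently in the next section. Put $J=\lfloor h^{-1}\log n\rfloor\le D$, so that $G_n(J)\to1/2$. The sets $C_j'=\{\nu\in C_j:|\nu|_0\le r\}$, $2\le j\le J$, form a path in $\mathcal P_n$. Since $2^j\le4|C_j|$, Hoeffding's inequality gives
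$$\frac{|C_j\setminus C_j'|}{|C_j|}\le4P\big(\mathrm{Bin}(J,\tfrac12)>r\big)\le4\exp\Big(-\frac{(2r-J)^2}{2J}\Big)\le4(\log n)^{-7}.$$
By (A.3), $nE\hat a_\nu^2\le C$ for $\nu\in C_J$. Therefore
$$E\max_{j\le J}\Big|\frac{S(C_j)}{|C_j|}-\frac{S(C_j')}{|C_j'|}\Big|\le CJ(\log n)^{-7}\to0,$$
and the same holds for the Gaussian sums. Both limit distribution functions are continuous at $\lambda$, so Theorem 3.5 and (4.1) yield
$$\liminf_n\Delta_n(\lambda)\ge P(T_\infty\le\lambda)\Big(1-\Big(\frac{\lambda-1}{\lambda-1/2}\Big)^c\Big)>0.\qquad\square$$

### A.6 Proof of Theorem 3.5

Put
$$W_{ij}=\prod_{t\le j}w(U_{it}),\qquad M_j=\frac1n\sum_iW_{ij},\qquad H(\lambda)=\Big(\frac{\lambda-1}{\lambda-1+\theta}\Big)^c.$$
Let $\mathcal F_j$ be generated by the $U_{it}$ with $t\le j$.

**I. Reduction to independent products.** It suffices to prove that for fixed $j_0$ and every $\lambda>1$
$$P\Big(\max_{j_0<j\le d}M_j\le\lambda\ \Big|\ \mathcal F_{j_0}\Big)\to H(\lambda)\quad\text{in probability}. \tag{A.11}$$

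To see this, define $\hat M_j$ like $M_j$ but with $\hat U_{it}$ in place of $U_{it}$. We have $\sum_{\nu\in\{0,1\}^j}V_\nu=2^j\hat M_j$, and the $j+1$ terms of order at most one equal $1$. Hence
$$\frac{S(C_j)}{|C_j|}=1+\frac{2^j}{|C_j|}(\hat M_j-1)+\frac{Y(C_j)}{|C_j|}.$$
By Lemma A.1(c),
$$\sum_{j_0<j\le d}E\Big(\frac{Y(C_j)}{|C_j|}\Big)^2\le C(2^{-j_0}+d^2/n).$$
Moreover, $\log w$ is Lipschitz and $E\max_i|\hat U_{it}-U_{it}|\le Cn^{-1/2}$. So $\max_{j\le d}|\log(\hat M_j/M_j)|=O_p(dn^{-1/2})=o_p(1)$.

Fix $0<\varepsilon<\lambda-1$ and take $j_0$ large. Outside an event of probability at most $C_\varepsilon2^{-j_0}+o(1)$, the event $\{\max_{j_0<j\le d}S(C_j)/|C_j|\le\lambda\}$ lies between the two events $\{\max_{j_0<j\le d}M_j\le\lambda\mp\varepsilon\}$. The event $\{\max_{j\le j_0}S(C_j)/|C_j|\le\lambda\}$ belongs to $\mathcal F_{j_0}$, and its probability converges to the Gaussian one by Lemma 3.1. So (A.11) gives the theorem when we let $n\to\infty$, then $j_0\to\infty$, and then $\varepsilon\to0$.

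**II. First passage of one product.** The sequence $W_j$ is a martingale with $W_0=1$ and $W_{j+1}\le\frac32W_j$. For fixed $x>0$ let $\tau(x)=\inf\{j:W_j>xn\}$. The maximal inequality gives $P(\tau(x)<\infty)\le1/(xn)$.

Let $Q$ be the law under which the $\xi_t$ are iid with density $w$. Under $Q$, $\log W_j$ is a nonarithmetic random walk whose steps have mean $h>0$ and variance $\sigma^2\in(0,\infty)$. We use the following theorem of Siegmund (1975); see also Siegmund (1985, Chapter VIII). If $t_b$ is the first passage time of such a walk over the level $b\to\infty$, then $(t_b-b/h)/(\sigma\sqrt{b/h^3})$ and the overshoot converge jointly in distribution. The two limits are independent, and the first is standard normal.

Denote the limiting overshoot by $\eta$, so that $0\le\eta\le\log\frac32$. Change of measure gives $P(\tau(x)=j)=E_Q[W_j^{-1}I\{\tau(x)=j\}]$. It follows that $c=Ee^{-\eta}\in[2/3,1]$, and that
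$$\sup_j|Q(\tau(x)\le j)-G_n(j)|\to0, \tag{A.12}$$
$$\sup_{u\in[0,1]}\big|nP\big(\tau(x)<\infty,\ G_n(\tau(x))\le u\big)-cu/x\big|\to0. \tag{A.13}$$
The uniformity follows from monotonicity.

Put $L_n=\lceil(\log n)^{1/4}\rceil$, so that $\sup_j(G_n(j+L_n)-G_n(j))\to0$. Under $P$ we have $W_j\to0$ almost surely, because $\int\log w<0$. Hence there are $\zeta_n\to0$ with $P(\sup_{j\ge L_n}W_j>\zeta_n)\to0$. By the strong Markov property,
$$P\big(\tau(x)<\infty,\ W_j>2\zeta_nxn\text{ for some }j\ge\tau(x)+L_n\big)=o(1/n). \tag{A.14}$$

Now let $a=\lambda-1$ and
$$\mathcal E(\lambda)=\{W_j>n(a+G_n(j))\text{ for some }j\le d\}.$$
We show that
$$nP(\mathcal E(\lambda))\to\int_0^\theta\frac{c\,du}{a+u}=-\log H(\lambda). \tag{A.15}$$
On $\{\tau(a)<\infty\}$ put $W^*=\sup_jW_j/n$ and $\Gamma=G_n(\tau(a))$. By (A.14), outside an event of probability $o(1/n)$, all $j$ with $W_j>an$ satisfy $0\le G_n(j)-\Gamma\le o(1)$. So (A.13) gives $nP(W^*>x,\Gamma\le u)\to cu/x$ for $x\ge a$. Thus $n$ times the law of $(W^*,\Gamma)$ on $\{\tau(a)<\infty\}$ converges weakly to the measure $cx^{-2}dx\,du$ on $(a,\infty)\times[0,1]$.

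Outside the same exceptional event, for every $\varepsilon>0$ and large $n$,
$$\{W^*>a+\Gamma+\varepsilon,\ \Gamma<\theta-\varepsilon\}\subset\mathcal E(\lambda)\subset\{W^*>a+\Gamma,\ \Gamma\le\theta+\varepsilon\}.$$
Letting $n\to\infty$ and then $\varepsilon\to0$ proves (A.15).

**III. The average of the products.** We next show that
$$\sup_j\Big|M_j-\big(1-G_n(j)\big)-\max_i\frac{W_{ij}}n\Big|\to0\quad\text{in probability}. \tag{A.16}$$
Fix $\delta>0$ and let $n>1/\delta$. Write $\tau=\tau(\delta)$, let $\tau_i$ be the corresponding time for the $i$th product, and put
$$M_j'=\frac1n\sum_iW_{ij}I\{\tau_i>j\}.$$
By (A.12), $EM_j'=Q(\tau>j)=1-G_n(j)+o(1)$ uniformly in $j$. Since $\int(w-1)^2=1/8$,
$$EW_{\tau\wedge(j+1)}^2-EW_{\tau\wedge j}^2=\tfrac18E[W_j^2I\{\tau>j\}].$$
Also $EW_{\tau\wedge j}^2\le\frac32\delta n\,EW_{\tau\wedge j}=\frac32\delta n$. Summing over $j$, we obtain
$$E\sup_j|M_j'-EM_j'|^2\le\frac1n\sum_jE[W_j^2I\{\tau>j\}]\le12\delta. \tag{A.17}$$

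The expected number of $i$ with $\tau_i<\infty$ is at most $1/\delta$. The expected number of pairs of them with $|\tau_i-\tau_{i'}|\le L_n$ is at most $\delta^{-1}\sup_jnP(|\tau-j|\le L_n)$, which tends to zero by (A.13). So with probability tending to one, for each $j$ at most one $i$ satisfies $\tau_i\le j<\tau_i+L_n$.

By (A.14), the products with $\tau_i+L_n\le j$ together contribute $o_p(1)$ to $M_j$, uniformly in $j$. The products with $\tau_i>j$ satisfy $W_{ij}/n\le\delta$. Therefore
$$\sup_j\Big|M_j-M_j'-\max_i\frac{W_{ij}}n\Big|\le\delta+o_p(1).$$
Together with (A.17), this proves (A.16), because $\delta$ is arbitrary.

**IV. Proof of (A.11).** Let $\mathcal E_i(\lambda)$ be the event $\mathcal E(\lambda)$ for the $i$th product. For large $n$ it cannot occur at a time $j\le j_0$. By (A.16), outside an event of vanishing probability, $\{\max_{j_0<j\le d}M_j\le\lambda\}$ lies between the two events $\bigcap_i\mathcal E_i(\lambda\mp\varepsilon)^c$.

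Given $\mathcal F_{j_0}$, the events $\mathcal E_i(\lambda)$ are independent. Their conditional probabilities $\pi_i$ are iid, and the maximal inequality bounds them by $(3/2)^{j_0}/(n(\lambda-1))$. So $\sum_i\pi_i$ has variance $O(1/n)$, and by (A.15) it converges in probability to $-\log H(\lambda)$. Hence $\prod_i(1-\pi_i)\to H(\lambda)$ in probability. Applying this at $\lambda\pm\varepsilon$ and using the continuity of $H$ gives (A.11). $\square$

## B References

M. Aerts, G. Claeskens and J. D. Hart (2000). *Testing lack of fit in multiple regression.* Biometrika 87, 405–424.

T. B. Berrett, I. Kontoyiannis and R. J. Samworth (2021). *Optimal rates for independence testing via U-statistic permutation tests.* Ann. Statist. 49, 2457–2490.

A. Bücher and C. Pakzad (2024). *Testing for independence in high dimensions based on empirical copulas.* Ann. Statist. 52, 311–334.

A. Chkifa, A. Cohen, G. Migliorati, F. Nobile and R. Tempone (2015). *Discrete least squares polynomial approximation with random evaluations – application to parametric and stochastic elliptic PDEs.* ESAIM Math. Model. Numer. Anal. 49, 815–837.

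M. Cranston and S. Molchanov (2005). *Limit laws for sums of products of exponentials of iid random variables.* Israel J. Math. 148, 115–136.

R. L. Eubank and J. D. Hart (1992). *Testing goodness-of-fit in regression via order selection criteria.* Ann. Statist. 20, 1412–1425.

J. D. Hart (2008). *Smoothing-inspired lack-of-fit tests based on ranks.* IMS Collections 1, 138–155.

S. Huang and X. Song (2026). *Detecting copula structural changes: a smooth testing approach.* arXiv:2610.09351.

K. Joag-Dev and F. Proschan (1983). *Negative association of random variables with applications.* Ann. Statist. 11, 286–295.

Z. Kabluchko (2009). *Limiting distributions for sums of independent random products.* arXiv:0904.4127.

Z. Kabluchko (2011). *Functional limit theorems for sums of independent geometric Lévy processes.* Bernoulli 17, 942–968.

W. C. M. Kallenberg and T. Ledwina (1999). *Data-driven rank tests for independence.* J. Am. Stat. Assoc. 94, 285–301.

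S. Kiwitt and N. Neumeyer (2008). *Nonparametric copula density estimation: testing for independence and other applications.* Preprint 2008-02, Department Mathematik, Universität Hamburg.

D. Leung and M. Drton (2018). *Testing independence in high dimensions with sums of rank correlations.* Ann. Statist. 46, 280–307.

A. B. Owen (1997). *Monte Carlo variance of scrambled net quadrature.* SIAM J. Numer. Anal. 34, 1884–1910.

D. Siegmund (1975). *The time until ruin in collective risk theory.* Mitt. Verein. Schweiz. Versicherungsmath. 75, 157–166.

D. Siegmund (1985). *Sequential Analysis: Tests and Confidence Intervals.* Springer, New York.

F. Spitzer (1956). *A combinatorial lemma and its application to probability theory.* Trans. Amer. Math. Soc. 82, 323–339.
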